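\documentclass[10pt, twocolumn, twoside]{IEEEtran}

\usepackage{amssymb, amsmath, array}
\usepackage{algorithm, algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\algnotext{EndWhile}

\begin{document}

\title{Learning Two-Source Topologies One Receiver\\ at a Time:
A Short Proof for Receiver Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
We study the inference of a network with two sources and $N$ receivers, when
the routing tree of the first source is known and $2$-by-$2$ subnetworks
(quartets) can be queried. Sattari, Kurant, Anandkumar, Markopoulou and Rabbat
proved that their Receiver Elimination Algorithm (REA) locates all $N$ joining
points with $N-1$ queries. We give a simpler proof, which follows a single
receiver instead of the whole evolving tree. Number the links of its path from
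the bottom, and suppose that its joining point is on link $h$. When the
receiver has climbed to the top of link $t$, REA holds link $\min(t,h)$ for it,
and REA outputs this link only when $t\geq h$. The proof covers every execution
of the original algorithm and uses no outside result. The same argument shows
that $\sum_v\lceil d_v/2\rceil\leq N-1$ queries suffice, where $d_v$ is the
out-degree of branching point $v$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etwork} tomography recovers the interior of a network from
probes exchanged between its end hosts. Probes consume bandwidth, so one wants
to know how few measurements determine the topology. With two sources, the
basic task is to find where the routes of the second source enter the routing
tree of the first. The basic measurement is a {\em quartet}, the subnetwork
that connects both sources to two of the $N$ receivers.

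The main theorem of Sattari {\em et al.} \cite[Theorem~6.2]{rea} states that
their Receiver Elimination Algorithm (REA) solves this task with $N-1$ of the
$\binom{N}{2}$ quartets. REA shrinks the known tree by deleting and contracting
edges. The original proof checks that none of these operations destroys a link
that some remaining receiver still needs. In this paper, we avoid that check by
computing the output for each receiver directly. We make three contributions.

1) We prove the theorem, for every tree and every choice of queries that REA
allows, from the observation that each receiver performs a linear search along
its own path.

2) We use the same argument to save queries at every branching point that has
four or more children.

3) For completeness, we include a compact proof of the companion lower bound
$\lceil N/2\rceil$ of \cite[Theorem~4.1]{rea}. The other results do not depend
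on it.

Section~\ref{sec-related} credits earlier work, and Section~\ref{sec-statement}
fixes the model. The lower bound is in Section~\ref{sec-lower}. The main proof
is in Section~\ref{sec-rea}, and the refinement is in Section~\ref{sec-ext}. We
close in Section~\ref{sec-conclusion}.

\section{Related Work}
\label{sec-related}

{\bf Multiple-source tomography.} The routing model, the reduction to
$2$-by-$2$ components and the problem of merging two trees are due to Rabbat,
Coates and Nowak \cite{journal, probing, merging}. Their measurements separate
one quartet type from the other three, and in general they confine a joining
point to a sequence of links.

{\bf Exact merging.} Sattari, Fragouli and Markopoulou \cite{coding} distinguish
all four types by means of network coding. Their Algorithm~7 locates each
joining point on the path of its receiver, in a number of steps bounded by the
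height of the tree. They also give a lower bound of $N/2$ queries. The idea of
searching along one receiver's path should be credited to that work. Our
observation is that REA runs such a search for every receiver, and that this
explains its correctness.

{\bf Relation to the original analysis.} REA and the statements of
Theorems~\ref{thm-lower} and~\ref{thm-main} belong to \cite{rea}, and we know
of no other analysis of REA. From that paper we keep the count of iterations,
the treatment of type~1 answers, and the two-location strategy for the lower
bound. The new part is the proof that REA outputs the right links.

\section{Problem Statement}
\label{sec-statement}

{\bf Topology.} A directed acyclic network has sources $S_1,S_2$ and receivers
$R_1,\dots,R_N$. Routing obeys the usual assumptions \cite{journal, rea}:
\begin{itemize}
\item[A1] Traffic from $S_a$ to $R_i$ follows one fixed path $P_{ai}$.
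\item[A2] Paths from one source to two receivers share an initial segment and
are otherwise disjoint.
\item[A3] Paths from the two sources to one receiver share a final segment and
are otherwise disjoint.
\end{itemize}
Let $T$ be the logical tree formed by the paths from $S_1$, drawn with $S_1$ at
the top. Its leaves are the receivers. The root has one outgoing link, the
{\em top link}.\footnote{This convention is implicit in \cite{rea}, where REA
refers to the parent of every branching point. If $S_1$ has several outgoing
links, add a dummy root above it; the algorithms below then apply unchanged.}
Every other node is a {\em branching point}, with at least two children. We
write $B_{i,j}$ for the lowest common ancestor of $R_i$ and $R_j$ in $T$. The
{\em joining point} $J_i$ is the point where $P_{2i}$ first meets $P_{1i}$. It
lies on a link of $P_{1i}$, between two nodes of $T$.

{\bf Quartets.} A query $(R_i,R_j)$ returns one of four types, which record
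whether each of $J_i,J_j$ is above or below $B_{i,j}$. The numbering is given
in the first three columns of Table~\ref{tab-rea}. We say that each of the two
receivers gets the {\em answer} ``above'' or ``below''.

If both answers are ``above'' (type~1), then $J_i\equiv J_j$. Indeed, all four
paths then pass through $B_{i,j}$. By A2, the two paths from each source agree
up to that node, so the first meeting point is the same for both receivers.

{\bf Goal.} Given $T$, choose queries adaptively so as to {\em identify} every
$J_i$, that is, to name the link of $T$ that contains it.

\section{Lower Bound}
\label{sec-lower}

\begin{theorem}
\label{thm-lower}
Let $N\geq 2$. Whatever the true topology, at least $\lceil N/2\rceil$ queries
are needed to identify all joining points from $T$ and the answers.
\end{theorem}

\begin{IEEEproof}
Links $\ell_1,\dots,\ell_N$ are the locations of $J_1,\dots,J_N$ in some
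topology if and only if, for every $j$,
\begin{equation}
\label{eq-feasible}
\ell_j \text{ is the lowest link of } \{\ell_1,\dots,\ell_N\}
\text{ on } P_{1j}.
\end{equation}
The condition is necessary, since a lower link $\ell_k$ on $P_{1j}$ would give
a type~1 quartet with $J_j\not\equiv J_k$. For sufficiency, connect $S_2$ by a
new link to one point on each link of the set, and route to $R_j$ through the
point on $\ell_j$. Then A1 and A3 hold. Two of these routes can meet after
$S_2$ only if both enter $T$ above their receivers' branching point. By
\eqref{eq-feasible} they then enter together, so A2 holds.

With fewer than $\lceil N/2\rceil$ queries, some $R_i$ is never queried, and
changing $\ell_i$ changes no answer. We may take $\ell_i$ to be the last link
of $P_{1i}$. We may also take it to be the lowest $\ell_j$, $j\neq i$, on
$P_{1i}$, or the top link if there is none. Both choices satisfy
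\eqref{eq-feasible}, because the last link is on no other receiver's path and
the top link is below no link. The two choices differ, so $J_i$ is not
identified.
\end{IEEEproof}

\section{The Receiver Elimination Algorithm}
\label{sec-rea}

Algorithm~\ref{alg-rea} is REA \cite[Algorithm~2]{rea}, with its four branches
collected in Table~\ref{tab-rea}. It works on a copy of $T$ in which each edge
is labeled by the corresponding link of $T$. Contracting an edge merges its
endpoints and leaves all other labels as they are. We name the merged node
after the receiver if one endpoint is a receiver, and after the upper endpoint
otherwise. Node names have no effect on the output. A receiver {\em holds} the
link that labels its incoming edge.

\begin{algorithm}[t]
\caption{\label{alg-rea} REA \cite{rea}.}
\begin{footnotesize}
\begin{algorithmic}[1]
\While{at least two receivers remain}
\State Query any two receivers $(R_i,R_j)$ with a common parent $P$.
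\State Make the assignment and the deletion listed in Table~\ref{tab-rea}.
\State If $P$ has one child left, contract the edge listed in
Table~\ref{tab-rea}.
\EndWhile
\State Assign to the last receiver the link that it holds.
\end{algorithmic}
\end{footnotesize}
\end{algorithm}

\begin{table}[t]
\caption{\label{tab-rea} Quartet types and the actions of REA.
Here $Q$ is the parent of $P$.}
\centering
\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{ccc|lcc}
\hline
Type & $J_i$ & $J_j$ & Assignment & Delete & Contract\\
\hline
1 & above & above & $J_i\equiv J_j$ & $R_i$ & $(P,R_j)$\\
2 & above & below & $J_j$ on $\mathit{label}(P,R_j)$ & $R_j$ & $(P,R_i)$\\
3 & below & above & $J_i$ on $\mathit{label}(P,R_i)$ & $R_i$ & $(P,R_j)$\\
4 & below & below & $J_j$ on $\mathit{label}(P,R_j)$ & $R_j$ & $(Q,P)$\\
\hline
\end{tabular}
\end{table}

Every contraction replaces a path $Q\to P\to R$ by a single edge $Q\to R$,
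where $R$ is the surviving receiver. The last column of the table therefore
reads as one rule.

\smallskip
{\bf Climbing rule.} {\em The last child of $P$ moves up to $Q$, and $P$
disappears. It picks up the link $(Q,P)$ if its answer was ``above'', and keeps
the link it holds if its answer was ``below''.}
\smallskip

No other node changes its parent or its incoming label.

\begin{example}
Let $T$ consist of the path $S_1\to w\to v\to u$, with $R_1,R_2$ attached to
$u$, $R_3$ to $v$, and $R_4$ to $w$. Put $J_1\equiv J_2$ on $(v,u)$, $J_3$ on
$(v,R_3)$, and $J_4$ on $(S_1,w)$. We follow $R_1$. The query $(R_2,R_1)$ has
type~1, so $R_1$ climbs to $v$ and picks up $(v,u)$. The query $(R_1,R_3)$ has
type~4, so $R_1$ climbs to $w$ and keeps $(v,u)$. The query $(R_1,R_4)$ has
type~3, so REA outputs $(v,u)$ for $R_1$. Counting from the bottom of its path,
$R_1$ has held links $1,2,2$.
\hfill{$\blacksquare$}
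\end{example}

\subsection{Properties of REA}

\begin{theorem}
\label{thm-main}
For every topology and every choice of pairs in line~2, REA stops after $N$
steps ($N-1$ iterations and the final assignment), queries exactly $N-1$
quartets, and identifies all $N$ joining points correctly.
\end{theorem}

\begin{IEEEproof}
Line~4 leaves every remaining branching point with at least two children, so a
lowest one always supplies a pair for line~2. Each query deletes one receiver.
After $N-1$ queries one receiver is left, and its parent is $S_1$.

Only one receiver ever climbs out of a given node. Hence two receivers with
parent $P$ have reached it along different links of $T$. Their branching point
in $T$ is therefore $P$, and their answers are relative to $P$.

Now fix $R_i$. Number the links of $P_{1i}$ as $1,2,\dots$ from the bottom, and
let $J_i$ be on link $h$. While the parent of $R_i$ is the upper end of link
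$t$, its answer is ``above'' if $t<h$ and ``below'' if $t\geq h$. It starts
with link~$1$. By the climbing rule, it picks up each link that it climbs until
it has link $h$, and keeps that link afterwards. Thus
\begin{equation}
\label{eq-min}
R_i \text{ holds link } \min(t,h).
\end{equation}
REA outputs the link held by $R_i$ only when its answer is ``below'' or its
parent is $S_1$. Either way $t\geq h$, so the output is link $h$.

Every other assignment is a true identity $J_i\equiv J_j$ in which $R_j$
outlasts $R_i$. A chain of such identities therefore ends at a link output as
above, which is correct.
\end{IEEEproof}

\subsection{Comparison to the Original Proof}

The proof in \cite{rea} introduces the sequence of reduced trees and the sets
of joining points still to be found. Its Proposition~6.1 establishes three
properties of these objects. The central one is that every outstanding joining
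point lies on a surviving edge, and it is checked for deletions and for
contractions across the four types. The theorem then follows by induction over
the trees, starting from an identifiability result quoted from \cite{journal}.

Here, \eqref{eq-min} takes the place of that invariant and its case analysis.
It concerns one receiver and two integers, and it holds regardless of the
receiver's partners, their answers, and the order of the queries.
Identifiability becomes a consequence of the theorem. The second paragraph of
our proof also settles a point left implicit in \cite{rea}: queries are
answered by the original network, so the parent in the reduced tree must be the
true branching point of the pair.

\section{Extensions}
\label{sec-ext}

The derivation of \eqref{eq-min} needs only one answer per receiver at each
node, whereas REA may obtain the same answer many times. Removing the repetition
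gives a better bound. Let $d_v$ be the number of children of branching point
$v$ in $T$.

\begin{proposition}
\label{prop-degree}
All joining points can be identified with $\sum_v\lceil d_v/2\rceil$ queries.
This number is at most $N-1$, with equality exactly when every $d_v\leq 3$.
\end{proposition}

\begin{IEEEproof}
Process the branching points from the bottom up. When $v$ is reached, its $d_v$
children are receivers. Query $\lceil d_v/2\rceil$ pairs that cover them.
Choose as survivor a child with answer ``above'' if there is one, and any child
otherwise. Delete each other child, assigning it the link it holds if its
answer is ``below'', and the survivor's joining point if its answer is
``above''. The survivor then follows the climbing rule. Finish with line~5 of
REA.

As before, one receiver climbs out of each node, so any two children of $v$
have branching point $v$. Two children with answer ``above'' thus form a type~1
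quartet, whether or not they were queried together, and share their joining
point. The last two paragraphs of the proof of Theorem~\ref{thm-main} now apply
unchanged.

Counting deletions gives $\sum_v(d_v-1)=N-1$. Finally,
$\lceil d/2\rceil\leq d-1$ for $d\geq 2$, with equality exactly for $d=2,3$.
\end{IEEEproof}

For a star, the bound is $\lceil N/2\rceil$ and matches
Theorem~\ref{thm-lower}. The same count was observed for stars in the
simulations of Generalized Binary Search in \cite{rea}. We do not claim that
Proposition~\ref{prop-degree} is optimal for other trees.

\section{Conclusion}
\label{sec-conclusion}

Seen from one receiver, the deletions and contractions of REA amount to a walk
up a fixed path, with a stored link that advances until it reaches the joining
point. This gives the correctness of REA directly, and the count $N-1$ follows
because each query removes one receiver. The same view shows that repeated
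answers at a node are unnecessary, and dropping them lowers the cost to
$\sum_v\lceil d_v/2\rceil$.

\end{document}
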